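# On the optimal strong $\mathcal H_\infty$ norm in linear time-invariant control of delay differential algebraic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the infimum of the strong $\mathcal H_\infty$ norm over linear time-invariant controllers, for plants described by delay differential algebraic equations (DDAEs) of index one. It is the larger of two numbers: the optimal standard $\mathcal H_\infty$ norm at the nominal delays, and the optimal value of a static output feedback problem for the asymptotic transfer function. Finite-dimensional controllers without delays approach this infimum. If the two optimal values are attained, controllers of order $n$ come within $O((\log n/n)^{1/(r+1)})$ of it, where $r$ is the number of rationally independent delays. For commensurate delays the exponent is $1/2$, and a plant with one delay shows that this exponent cannot be improved.

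## 1. Introduction

Interconnections of linear systems with delays, of retarded or neutral type, can be modeled as

$$
\begin{cases}
E\dot x(t)=A_0x(t)+\sum_{i=1}^m A_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\
z(t)=C_1x(t),\qquad y(t)=C_2x(t).
\end{cases}\tag{1}
$$

The matrices are real, $E$ is square and may be singular, and $\tau_i>0$. A controller computes $u$ from $y$ in order to reduce the effect of $w$ on $z$.

Gumussoy and Michiels (2011a) showed that the $\mathcal H_\infty$ norm of such a system can jump under arbitrarily small constant changes of the delays. They introduced the *strong* $\mathcal H_\infty$ norm, which accounts for these changes, as the appropriate design objective. Its minimization over controllers of a given order is treated by local optimization in Gumussoy and Michiels (2011b) and Appeltans and Michiels (2023). Local methods do not reveal how small the strong norm can be made, whether the controller needs delays of its own, or which order is required.

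We answer these questions for plants of index one. The infimum $\gamma_*$ of the strong norm over all linear time-invariant (LTI) controllers that tolerate small delay changes is

$$
\gamma_*=\max(\gamma_{\rm nom},\gamma_{\rm stat}).\tag{2}
$$

Here $\gamma_{\rm nom}$ is the optimal standard $\mathcal H_\infty$ norm, for which fragile infinite-dimensional controllers are allowed. The number $\gamma_{\rm stat}$ is the optimal strong norm of the asymptotic transfer function under *static* output feedback, and it does not depend on the delay values. The two problems may have unrelated solutions, yet meeting both requirements at once costs nothing.

Finite-dimensional controllers approach $\gamma_*$. If $\gamma_{\rm nom}$ and $\gamma_{\rm stat}$ are attained, the required order is polynomial in the inverse accuracy, and for commensurate delays we find the exact worst-case exponent. The plant may be unstable and multivariable, and no rank conditions are imposed on its input and output matrices.

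The closest earlier results are of three kinds.

- Operator methods solve the nominal problem for important classes of plants, usually with infinite-dimensional controllers (Foias et al., 1996; Meinsma and Mirkin, 2005). The optimal value need not depend continuously on the data (Smith, 1990).
- Near-optimal finite-dimensional controllers are known for plants that can be approximated uniformly by finite-dimensional systems (Rodriguez, 1990; Carter and Rodriguez, 1999). A delayed high-frequency path rules out such an approximation.
- For stability alone, the obstruction caused by the difference part is well known (Logemann and Townley, 1996; Hale and Verduyn Lunel, 2002). Under suitable conditions, a low-pass filter removes the fragility of a control law (Michiels et al., 2026). Example 2 below shows that a first-order filter can lose a fixed amount of performance even as its cutoff frequency tends to infinity.

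Our main step is a localization in time. We switch the nominal controller off on a thin set, built from the group generated by the delays, and let the static gain act there. A distance formula then produces a time-invariant controller with nearly the same performance.

Section 2 gives two examples and Section 3 fixes the setting. Formula (2) and the order estimate are proved in Section 4. Section 5 proves sharpness of the exponent, and Section 6 concludes. Technical lemmas are collected in the appendix.

### Notations

- $j$ is the imaginary unit and $\mathbb C_+$ is the open right half plane.
- $\mathbb D^m$ is the **closed** unit polydisc and $\mathbb T^m$ is the unit torus. On $\mathbb C^m$ we use the maximum norm.
- $e^{-\lambda\vec\tau}=(e^{-\lambda\tau_1},\dots,e^{-\lambda\tau_m})$.
- $r\ge1$ is the dimension over $\mathbb Q$ of the span of $\tau_1,\dots,\tau_m$.
- $\mathcal H_\infty$ consists of the bounded analytic matrix functions on $\mathbb C_+$, also viewed as causal operators on $L_2(\mathbb R)$. Such a function is *real* if it is real on $(0,\infty)$.
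- For matrices and operators, $\|\cdot\|$ is the induced 2-norm. The strong norm is written $\|\cdot\|_{\rm s}$.
- Constants in $O(\cdot)$ never depend on $\epsilon$ or on the controller order $n$.

## 2. Motivating examples

Both examples take the form (1) after slack variables are introduced.

**Example 1.** Let $z(t)=w(t-\tau)-u(t)$ and $y=w$. The controller $K=e^{-\lambda\tau}$ gives $\mathcal H_\infty$ norm $0$ and strong norm $2$. Each of its diagonal Padé approximants also gives strong norm $2$. The controller $K=0$ gives $1$, and (2) shows that no LTI controller does better.

**Example 2.** Put

$$
a=\frac{\sqrt3}{2},\qquad \Theta_\pm(\zeta)=\frac{a\pm\zeta}{1\pm a\zeta}.
$$

With $\Theta_\pm$ evaluated at $\zeta=e^{-\lambda}$, consider the stable plant with one delay

$$
z=\Theta_-w+\frac{\lambda-1}{\lambda+1}\Big((\Theta_+-\Theta_-)w+e^{-\lambda}u\Big),\qquad y=w.\tag{3}
$$

The controller $K_0=-2(1-a^2)/(1-a^2e^{-2\lambda})$ gives the closed-loop transfer function $\Theta_-$, of norm $1$. The static gain $0$ gives the asymptotic transfer function $\Theta_+$, also of norm $1$.

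A natural combination of the two is the filtered controller $K_0\Omega/(\lambda+\Omega)$. At frequencies $\omega=\Omega+O(1)$, its closed-loop response is $(\Theta_-+j\Theta_+)/(1+j)+O(1/\Omega)$. The quotient $\Theta_-/\Theta_+$ is unimodular on $\mathbb T$, equals $-1$ at $\zeta=1$, and has positive real part at $\zeta=j$. By continuity and conjugate symmetry it takes the value $j$. Hence the closed-loop norm is at least $\sqrt2-O(1/\Omega)$. Nevertheless, we shall see that $\gamma_*=1$.

## 3. Definitions and Assumptions

### Assumptions

Let the columns of $U$ and $V$ be bases of the left and right null spaces of $E$. Define

$$
\Delta(\lambda,\zeta)=\lambda E-A_0-\sum_iA_i\zeta_i,\qquad
\Delta_a(\zeta)=-U^T\Big(A_0+\sum_iA_i\zeta_i\Big)V,
$$

and write $\Delta(\lambda)=\Delta(\lambda,e^{-\lambda\vec\tau})$. Our only standing assumption is the index-one condition.

**Assumption 3.** The matrix $\Delta_a(0)$ is invertible.

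If $E$ is invertible, the assumption is void and expressions $V(\cdot)^{-1}U^T$ are read as zero.

We use two known results. First, a DDAE satisfying Assumption 3 is strongly exponentially stable if and only if $\det\Delta(\lambda)\ne0$ for $\Re\lambda\ge0$ and $\det\Delta_a\ne0$ on $\mathbb D^m$ (Hale and Verduyn Lunel, 2002; Michiels, 2011). Second, in that case $T=C_1\Delta^{-1}B_1$ satisfies (Gumussoy and Michiels, 2011a)

$$
\|T\|_{\rm s}=\max\Big(\|T\|_\infty,\ \max_{\zeta\in\mathbb T^m}\|C_1V\Delta_a(\zeta)^{-1}U^TB_1\|\Big).\tag{4}
$$

**Definition 4.** A real matrix $D$ is *admissible* if $\Delta_a(\zeta)-U^TB_2DC_2V$ is invertible for all $\zeta\in\mathbb D^m$. For such $D$ let

$$
\gamma_a(D)=\max_{\zeta\in\mathbb T^m}\big\|C_1V\big(\Delta_a(\zeta)-U^TB_2DC_2V\big)^{-1}U^TB_1\big\|.
$$

The infimum of $\gamma_a(D)$ over admissible $D$ is denoted by $\gamma_{\rm stat}$. Throughout, $\inf\emptyset=\infty$.

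### Transfer functions

An LTI controller $u=Ky$ determines four closed-loop maps, from disturbances of the state and measurement equations to $x$ and $u$:

$$
R=(\Delta-B_2KC_2)^{-1},\quad N=RB_2K,\quad M=KC_2R,\quad L=K+KC_2RB_2K.
$$

They satisfy

$$
\Delta R-B_2M=I,\quad \Delta N=B_2L,\quad R\Delta-NC_2=I,\quad M\Delta=LC_2.\tag{5}
$$

Wherever $\Delta$ is invertible, these equations give

$$
R=\Delta^{-1}+\Delta^{-1}B_2LC_2\Delta^{-1}.\tag{6}
$$

As in the system level parametrization of Wang et al. (2019), we identify a controller with its closed-loop maps. This avoids any assumption on its realization.

Put $\Xi(\lambda,\zeta)=\sum_iA_i(\zeta_i-e^{-\lambda\tau_i})$. If the plant's delay terms are replaced by $\zeta$ while the controller is kept fixed, then $R$ becomes

$$
W(\lambda,\zeta)=\big(I-R(\lambda)\Xi(\lambda,\zeta)\big)^{-1}R(\lambda).
$$

**Definition 5.** A *stabilizing controller* is a real $\mathcal H_\infty$ solution of (5). Its closed-loop transfer function is $T=C_1RB_1$. It is *robustly stabilizing* if $W(\lambda,e^{-\lambda\vec\tau'})$ is defined and bounded on $\mathbb C_+$ for each $\vec\tau'$ in some neighborhood of $\vec\tau$. In that case

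$$
\|T\|_{\rm s}=\lim_{\delta\to0+}\ \sup_{\|\vec\tau'-\vec\tau\|<\delta}\|C_1W(\lambda,e^{-\lambda\vec\tau'})B_1\|_\infty.
$$

We define three optimal levels:

- $\gamma_{\rm nom}$ is the infimum of $\|T\|_\infty$ over stabilizing controllers.
- $\gamma_*$ is the infimum of $\|T\|_{\rm s}$ over robustly stabilizing controllers.
- $\gamma_n$ is the infimum of $\|T\|_{\rm s}$ over controllers $\dot\xi=A_K\xi+B_Ky$, $u=C_K\xi+D_Ky$ of order at most $n$ with a strongly exponentially stable closed loop.

The controllers in the last class are robustly stabilizing, by Lemma 11, so $\gamma_n\ge\gamma_*\ge\gamma_{\rm nom}$. For them, (4) reads $\|T\|_{\rm s}=\max(\|T\|_\infty,\gamma_a(D_K))$. Definition 5 leaves any delays inside the controller unperturbed. Since delay-free controllers turn out to approach $\gamma_*$, perturbing those delays as well would give the same infimum.

We also record a determinant identity. Let $P=C_2\Delta^{-1}B_2$. Let $Q$ and $\hat P$ be finite-dimensional systems with characteristic polynomials $\chi_Q$ and $\chi_{\hat P}$, with $Q$ strictly proper. Realize $K=Q(I+\hat PQ)^{-1}$ as their feedback connection. By Schur's formula, the closed loop of (1) and $K$ has the characteristic function

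$$
\det\Delta\cdot\chi_Q\,\chi_{\hat P}\cdot\det\big(I-(P-\hat P)Q\big).\tag{7}
$$

## 4. Optimal Strong $\mathcal H_\infty$ Norm

We first show that no LTI controller can improve on static feedback at high frequencies.

**Proposition 6.** *If a robustly stabilizing controller satisfies $\|T\|_{\rm s}<\gamma$, then some admissible $D$ satisfies $\gamma_a(D)<\gamma$.*

**Proof.** Call a set of pairs $(\lambda,\zeta)$ *good* if $W$ is defined and bounded on it and the supremum of $\|C_1WB_1\|$ over it is less than $\gamma$. We have

$$
W(\lambda,\zeta')=\Big(I-W(\lambda,\zeta)\sum_iA_i(\zeta_i'-\zeta_i)\Big)^{-1}W(\lambda,\zeta).\tag{8}
$$

Thus a good set stays good when it is enlarged by a small distance in $\zeta$. Moreover, $(I-R\Xi)^{-1}=I+W\Xi$, so invertibility survives limits along which $W$ is bounded.

Take a small closed ball of delays around $\vec\tau$. It is covered by the closed sets on which $\|W(\lambda,e^{-\lambda\vec\tau'})\|_\infty\le k$, for $k\in\mathbb N$. By Baire's theorem, one of them contains a ball $\mathcal B$, with center $\vec\vartheta$. The set $\{(\lambda,e^{-\lambda\vec\tau'}):\lambda\in\mathbb C_+,\ \vec\tau'\in\mathcal B\}$ is therefore good. So is its $\delta$-enlargement $\mathcal G$, for some $\delta>0$.

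*Step 1: high frequencies.* Let $\Pi_\sigma$ be the closed polydisc with radii $e^{-\sigma\vartheta_i}$. Choose $\sigma_1>0$ so that $\Pi_{\sigma_1}$ has diameter at most $\delta$. Let $\lambda=\sigma+j\omega$ with $0<\sigma\le\sigma_1$.

By choosing $\tau_i'\in[\vartheta_i,\vartheta_i+2\pi/|\omega|]$, we can give the numbers $e^{-\lambda\tau_i'}$ arbitrary phases. Their moduli change by at most $2\pi\sigma_1/|\omega|$. Hence there is $\omega_0$ such that $(\lambda,\zeta)\in\mathcal G$ whenever $|\omega|\ge\omega_0$ and $\zeta$ lies on the distinguished boundary of $\Pi_\sigma$.

Fix such an $\omega$. Consider the set of $\sigma\in(0,\sigma_1]$ for which $W(\sigma+j\omega,\cdot)$ is defined on all of $\Pi_\sigma$. This set contains $\sigma_1$ and is relatively open. It is also relatively closed, because the maximum principle extends the bounds valid on $\mathcal G$ to $\Pi_\sigma$. It is therefore the whole interval, and the bounds hold uniformly.

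Enlarging once more and decreasing $\delta$, we find a small $\sigma_0>0$ such that

$$
\{(\sigma_0+j\omega,\zeta):|\omega|\ge\omega_0,\ \|\zeta\|\le1+\delta\}\quad\text{is good.}\tag{9}
$$

*Step 2: the real axis.* For $\zeta\in\mathbb D^m$ and $t\in[0,1]$, put

$$
\zeta_t(\lambda)=(1-t)e^{-\lambda\vec\vartheta}+t\Big(\frac{\Omega}{\lambda+\Omega}e^{-\lambda\vec\vartheta}+\frac{\lambda}{\lambda+\Omega^3}\zeta\Big).
$$

On $\mathbb C_+$ both fractions have modulus at most $1$, and at least one has modulus at most $1/\Omega$. Thus $\|\zeta_t(\lambda)\|\le1+1/\Omega$. For large $\Omega$, the pairs $(\lambda,\zeta_t(\lambda))$ with $\lambda=\sigma_0+j\omega$ lie in $\mathcal G$ when $|\omega|\le\omega_0$, and in (9) otherwise. They form a good set.

Suppose that $W(\lambda,\zeta_t(\lambda))$ is defined and bounded on $\Re\lambda\ge\sigma_0$. This is true for $t=0$. By the maximum principle for bounded analytic functions, the bounds on the boundary line hold in the whole half plane. By (8), we can then increase $t$ by a step that does not depend on $t$. After finitely many steps we reach $t=1$. Note that $\zeta_1(\lambda)\to\zeta$ as $\lambda\to+\infty$.

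*Step 3: the static gain.* Choose real $\lambda_k\to+\infty$ such that $L(\lambda_k)$ converges to a real matrix $L_\infty$. By (6) and Lemma 11,

$$
R(\lambda_k)\to R_\infty=R_0+R_0B_2L_\infty C_2R_0,\qquad R_0=V\Delta_a(0)^{-1}U^T.
$$

Passing to the limit in Step 2, we see that

$$
W_\infty(\zeta)=\Big(I-R_\infty\sum_iA_i\zeta_i\Big)^{-1}R_\infty
$$

is defined on $\mathbb D^m$ and satisfies $\|C_1W_\infty B_1\|<\gamma$ there.

By compactness, both properties persist when $L_\infty$ is multiplied by a real number close to $1$. We may therefore assume that $I+C_2R_0B_2L_\infty$ is invertible. Set $D=L_\infty(I+C_2R_0B_2L_\infty)^{-1}$. The matrix inversion lemma gives first $R_\infty=V(\Delta_a(0)-U^TB_2DC_2V)^{-1}U^T$, and then

$$
W_\infty(\zeta)=V\big(\Delta_a(\zeta)-U^TB_2DC_2V\big)^{-1}U^T,
$$

including the existence of these inverses. $\square$

We now turn to the construction of controllers. By Lemma 12, it suffices to treat a strongly exponentially stable plant with $D=0$. Write

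$$
G_{ik}=C_i\Delta^{-1}B_k,\qquad G=(G_{ik})_{i,k=1,2},\qquad T(Q)=G_{11}+G_{12}QG_{21}.
$$

In the next two propositions the plant is strongly exponentially stable, and we assume

$$
\gamma_a(0)\le\gamma,\qquad \|T(Q_0)\|_\infty\le\gamma\ \text{ for some real }Q_0\in\mathcal H_\infty.\tag{10}
$$

The key fact is that, under (10), a short dead time in the controller costs little.

**Proposition 7.** *Let $0<\epsilon\le1$ and $h=\epsilon^{r+1}$. There is a real $Q_1\in\mathcal H_\infty$ such that*

$$
\|T(e^{-\lambda h}Q_1)\|_\infty\le\gamma+O(\epsilon),\qquad \|Q_1\|_\infty=O(\epsilon^{-2}).
$$

**Proof.** We use a quadratic partition of unity, as in the IMS localization formula for Schrödinger operators (Cycon et al., 1987), but adapted to the delays.

The group $\Lambda=\mathbb Z\tau_1+\dots+\mathbb Z\tau_m$ is free abelian of rank $r$. Fix a basis, and let $|\nu|_\Lambda$ be the sum of the absolute values of the coordinates of $\nu\in\Lambda$. Define

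$$
d(t)=\inf\{|\nu|_\Lambda:t\in\nu+[0,h]\},\qquad \varphi=\frac\pi2\min(1,\epsilon d),
$$

and put $\alpha=\sin\varphi$ and $\beta=\cos\varphi$. Then $\alpha=0$ on $[0,h]$, and

$$
|\varphi(t+\nu)-\varphi(t)|\le\frac\pi2\epsilon|\nu|_\Lambda,\qquad \nu\in\Lambda.\tag{11}
$$

Both $1-\alpha$ and $\beta$ vanish outside $S=\{t:d(t)<1/\epsilon\}$. Any interval of length $2$ contains $O(\epsilon^{1-r})$ points $\nu$ with $|\nu|_\Lambda<1/\epsilon$. Indeed, fixing $r-1$ coordinates leaves $O(1)$ choices for the last. Consequently $S$ meets every unit interval in a set of measure $O(h\epsilon^{1-r})=O(\epsilon^2)$.

Split $G=G^a+G^b$, where $G^a_{ik}(\lambda)=C_iV\Delta_a(e^{-\lambda\vec\tau})^{-1}U^TB_k$. We regard $\alpha$, $\beta$ and the indicator $1_S$ as multiplication operators on $L_2(\mathbb R)$.

Since $\Delta_a^{-1}$ is analytic near $\mathbb D^m$, the operator $G^a$ is a sum of shifts by $k\cdot\vec\tau$, for $k\in\mathbb Z_{\ge0}^m$, with matrix coefficients that decay exponentially in $k$. Summing (11) over these shifts gives

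$$
\|\alpha G^a-G^a\alpha\|+\|\beta G^a-G^a\beta\|=O(\epsilon).\tag{12}
$$

By stability and Lemma 11, $G^b$ is analytic and $O(1/(1+|\lambda|))$ in a half plane $\Re\lambda\ge-\eta$, with $\eta>0$. By the Paley–Wiener theorem, it is convolution with a kernel $\kappa$ such that $e^{\eta t}\kappa\in L_2(0,\infty)$.

Let $f$ be supported in $S$. Denote by $f_p$ and $\kappa_p$ the restrictions of $f$ and $\kappa$ to $[p,p+1)$. The inequalities of Young and Cauchy–Schwarz give

$$
\|\kappa_q*f_p\|_2\le\|\kappa_q\|_2\|f_p\|_1\le O(\epsilon)\|\kappa_q\|_2\|f_p\|_2.
$$

For fixed $q$, almost every point lies in at most two of the supports of the functions $\kappa_q*f_p$. Also $\sum_q\|\kappa_q\|_2<\infty$. This argument, together with the same one for the adjoint, proves

$$
\|G^b1_S\|+\|1_SG^b\|=O(\epsilon).\tag{13}
$$

By (12) and (13), $\alpha$ commutes with each $G_{ik}$ up to $O(\epsilon)$, and $\beta^2G_{11}=\beta G^a_{11}\beta+O(\epsilon)$. Since $\alpha^2+\beta^2=1$, we obtain in operator norm

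$$
G_{11}+G_{12}\,\alpha Q_0\alpha\,G_{21}=\alpha T(Q_0)\alpha+\beta G_{11}^a\beta+O(\epsilon).
$$

The main term has norm at most $\gamma$. Indeed, by (10) its sesquilinear form at $(w,v)$ is bounded by

$$
\gamma\big(\|\alpha w\|_2\|\alpha v\|_2+\|\beta w\|_2\|\beta v\|_2\big)\le\gamma\|w\|_2\|v\|_2.
$$

Because $Q_0$ is causal and $\alpha=0$ on $[0,h]$, the operator $\alpha Q_0\alpha$ maps $L_2[0,\infty)$ into $L_2[h,\infty)$. Let $X$ be this operator followed by a time advance of $h$. Then $X$ preserves $L_2[0,\infty)$ and $\|X\|\le\|Q_0\|_\infty$. Lemma 13, applied to $(G_{11},e^{-\lambda h}G_{12},G_{21})$, gives $Q_1$. $\square$

The dead time makes room for a low-pass filter with zero phase. Such a filter avoids the loss seen in Example 2.

**Proposition 8.** *For all sufficiently small $\epsilon>0$, there is a strictly proper controller of order $O(\epsilon^{-(r+1)}\log(1/\epsilon))$ whose closed loop is strongly exponentially stable and has strong norm at most $\gamma+O(\epsilon)$.*

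**Proof.** Take $h$ and $Q_1$ from Proposition 7. Let $\ell$ be the least integer with $(16/17)^\ell\le\epsilon^{13}$, and put

$$
\theta=17^{-\ell},\quad \Omega=\frac{2\ell}{h},\quad
\psi(\lambda)=\Big(\frac{\sinh(\lambda/\Omega)}{\lambda/\Omega}\Big)^{2\ell},\quad
F(\lambda)=\Big(1+\frac\lambda\Omega\Big)^{-2\ell}.
$$

*Step 1: filtering.* On the imaginary axis, $0\le\psi\le1$ and

$$
1-\psi(j\omega)\le\min\big(1,\ell\omega^2/(3\Omega^2)\big)\le h|\omega|.
$$

By Lemma 11 and (10), $\|G_{11}(j\omega)\|\le\gamma+O(1/(1+|\omega|))$. Hence the pointwise convex combination

$$
T(\psi e^{-\lambda h}Q_1)=\psi\,T(e^{-\lambda h}Q_1)+(1-\psi)G_{11}
$$

has norm at most $\gamma+O(\epsilon)$.

Since $\psi e^{-\lambda h}=\big((1-e^{-2\lambda/\Omega})/(2\lambda/\Omega)\big)^{2\ell}$, the function $Y_1=\psi e^{-\lambda h}Q_1/F$ belongs to $\mathcal H_\infty$. The inequality $(1+x^2)(\sin x/x)^2\le2$ now gives

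$$
\|T(FY_1)\|_\infty\le\gamma+O(\epsilon),\qquad \|Y_1\|_\infty=O(2^\ell\epsilon^{-2}).\tag{14}
$$

*Step 2: a rational model.* Let $p_q$ be the diagonal Padé approximant of degree $q$ to $e^{-\lambda}$. It is classical that $p_q$ is stable and all-pass, converges locally uniformly to $e^{-\lambda}$, and satisfies

$$
|p_q(j\omega)-e^{-j\omega}|\le2(2|\omega|/q)^{2q+1};
$$

see Glover et al. (1991). Take $q=\lceil\max(\ell,40\,\Omega\max_i\tau_i)\rceil=O(\Omega)$. Then $|p_q(j\omega\tau_i)-e^{-j\omega\tau_i}|\le\theta$ for $|\omega|\le4\Omega$.

Define $\hat\Delta$, $\hat G$ and $\hat T$ by replacing each $e^{-\lambda\tau_i}$ with $p_q(\lambda\tau_i)$. For small $\epsilon$, the inverse $\hat\Delta^{-1}$ exists and is uniformly bounded on $\Re\lambda\ge0$. For large $|\lambda|$ this follows from Lemma 11, and on the remaining compact set from locally uniform convergence. Thus $\hat G$ is stable and rational, of McMillan degree $O(\Omega)$.

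For $|\omega|\le4\Omega$ we have $\|G-\hat G\|=O(\theta)$. For $|\omega|\ge4\Omega$ we have $|F|\le\theta$, and Lemma 11 bounds both $\|G_{11}\|$ and $\|\hat G_{11}\|$ by $\gamma+O(1/\Omega)$. It follows that

$$
\|F(G-\hat G)\|_\infty=O(\theta).\tag{15}
$$

It also follows that, for every $Y\in\mathcal H_\infty$,

$$
\big|\max(\gamma,\|T(FY)\|_\infty)-\max(\gamma,\|\hat T(FY)\|_\infty)\big|=O(\epsilon+\theta\|Y\|_\infty).\tag{16}
$$

By (14) and (16), $\|\hat T(FY_1)\|_\infty\le\gamma+O(\epsilon)$. Apply Lemma 13 to the rational triple $(\hat G_{11},\hat G_{12}F,\hat G_{21})$, with $X=Y_1$. We obtain a real stable rational $Y_2$ of degree $O(\Omega)$ such that

$$
\|\hat T(FY_2)\|_\infty\le\gamma+O(\epsilon),\qquad\|Y_2\|_\infty=O(4^\ell\epsilon^{-6}).
$$

The choice of $\ell$ ensures

$$
\theta(1+\|Y_2\|_\infty)^2=O(\epsilon).\tag{17}
$$

Hence (16) gives $\|T(Q)\|_\infty\le\gamma+O(\epsilon)$ for $Q=FY_2$.

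*Step 3: the controller.* Let $K=Q(I+\hat G_{22}Q)^{-1}$, built from minimal realizations of $Q$ and $\hat G_{22}$. It is strictly proper, of order $O(\Omega)$. By (15) and (17), $\|(G_{22}-\hat G_{22})Q\|_\infty=O(\epsilon)$. Thus (7) has no zeros in $\Re\lambda\ge0$. The matrix $\Delta_a$ is unchanged by $K$, so the closed loop is strongly exponentially stable.

Its transfer function is $T(\tilde Q)$, where $\tilde Q=Q(I-(G_{22}-\hat G_{22})Q)^{-1}$. Again by (15) and (17),

$$
\|\tilde Q-Q\|_\infty=O(\theta\|Y_2\|_\infty^2)=O(\epsilon).
$$

Formula (4) and the bound $\gamma_a(0)\le\gamma$ complete the proof. $\square$

We can now state the main result.

**Theorem 9.** *Let the plant (1) satisfy Assumption 3.*

1. *With the value $\infty$ allowed,*
$$
\gamma_*=\lim_{n\to\infty}\gamma_n=\max(\gamma_{\rm nom},\gamma_{\rm stat}).
$$
2. *Suppose that some stabilizing controller has $\|T\|_\infty\le\gamma$ and some admissible $D$ has $\gamma_a(D)\le\gamma$. Then there is a constant $c$, depending on these data and the plant, such that for all large $n$*
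$$
\gamma_n\le\gamma+c\Big(\frac{\log n}{n}\Big)^{1/(r+1)}.
$$
*The bound is achieved by controllers with feedthrough $D$. In particular, it holds with $\gamma=\gamma_*$ if $\gamma_{\rm nom}$ and $\gamma_{\rm stat}$ are attained.*

**Proof.** Lemma 12 reduces the second assertion to the situation (10), at the cost of a fixed number of controller states. Apply Proposition 8 with $\epsilon$ equal to a sufficiently large constant times $(\log n/n)^{1/(r+1)}$. The total order is then at most $n$.

The second assertion applies to every $\gamma>\max(\gamma_{\rm nom},\gamma_{\rm stat})$, so $\lim\gamma_n$ is at most this maximum. Conversely, $\gamma_n\ge\gamma_*\ge\gamma_{\rm nom}$, and Proposition 6 gives $\gamma_*\ge\gamma_{\rm stat}$. $\square$

Taking $B_1=0$ gives a stabilizability criterion. A robustly stabilizing LTI controller exists if and only if there are a stabilizing controller and an admissible static gain. In that case a finite-dimensional one exists.

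The functions $Q_0$ and $Q_1$ serve only to prove feasibility and to bound the design parameters. After the preliminary feedback of Lemma 12, the controller itself comes from a standard finite-dimensional $\mathcal H_\infty$ problem for a weighted Padé model.

## 5. Examples

As a first application, let $T$ be the transfer function of a strongly exponentially stable DDAE of index one, and take $z=Tw-u$, $y=w$. Then $\gamma_{\rm nom}=0$. Writing the asymptotic transfer function as $T_a(\zeta)$, Theorem 9 gives

$$
\inf_{K\text{ real, stable, rational}}\|T-K\|_{\rm s}=\min_{D\text{ real}}\ \max_{\zeta\in\mathbb T^m}\|T_a(\zeta)-D\|.
$$

In the sensitivity example of Gumussoy and Michiels (2011a), $T_a=1/(1-\zeta_1/4+\zeta_2/2)$. Its values lie in the disc with diameter $[4/7,4]$ and include both endpoints. The infimum is therefore $12/7$, with $D=16/7$.

We next show that the exponent in Theorem 9 is optimal when $r=1$.

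**Theorem 10.** *For the plant (3) we have $\gamma_*=1$. There are $c_1,c_2>0$ such that, for all large $n$,*

$$
\frac{c_1}{\sqrt n}\le\gamma_n-1\le c_2\sqrt{\frac{\log n}{n}}.
$$

**Proof.** Realize $\Theta_\pm$ through the equations $v_\pm(t)\pm av_\pm(t-1)=w(t)$. The plant then satisfies Assumption 3 and is strongly exponentially stable, with characteristic function proportional to $(\lambda+1)(1-a^2e^{-2\lambda})$. By Example 2, the second part of Theorem 9 applies with $\gamma=1$. This gives the upper bound.

For the lower bound, let $K$ be a stabilizing controller of order at most $n$. Since $y=w$, it is stable. Suppose that

$$
T=\Theta_-+\frac{\lambda-1}{\lambda+1}\big(\Theta_+-\Theta_-+e^{-\lambda}K\big)
$$

satisfies $\|T\|_\infty\le\rho:=1+\epsilon$, with $\epsilon>0$ small. Then $\|K\|_\infty\le5$. All constants below are absolute.

*Step 1: $K$ is small at most frequencies.* For $|\omega|\ge1/\epsilon$ and $\zeta=e^{-j\omega}$, we have $T=\Theta_++\zeta K+O(\epsilon)$. Since $|\Theta_+|=1$, it follows that

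$$
\Re\big(K(j\omega)\,\zeta/\Theta_+(\zeta)\big)\le c_0\epsilon\tag{18}
$$

for some $c_0>0$. The factor $\zeta/\Theta_+=(1+a\zeta)/(1+a\bar\zeta)$ has argument $2\arg(1+a\zeta)$, which ranges over $[-2\pi/3,2\pi/3]$. So this factor takes each cube root of unity in every period.

Partition $\{|\omega|\ge1/\epsilon\}$ into half-open intervals of length $2\pi$. Call an interval *bad* if $|K|>4c_0\epsilon$ somewhere in it. At most $2n$ bad intervals contain a solution of $|K(j\omega)|=4c_0\epsilon$, because this is a polynomial equation of degree at most $2n$, nontrivial if any bad interval exists.

On every other bad interval, $|K|>4c_0\epsilon$ throughout, and $\arg K$ must vary by more than $\pi/12$. Otherwise, at one of the three cube roots, the product in (18) would have argument at most $5\pi/12$ in absolute value. This contradicts (18), since $\cos(5\pi/12)>1/4$.

Each pole or zero of $K$ contributes at most $\pi$ to the total variation of $\arg K$. There are thus at most $24n$ bad intervals of the second kind. Consequently,

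$$
T(j\omega)=\Theta_+(e^{-j\omega})+O(\epsilon)\quad\text{outside a set }\mathcal E\text{ of measure }O(n+1/\epsilon).\tag{19}
$$

*Step 2: the constraint at $\lambda=1$.* The function $e^\lambda(T-a)$ belongs to $\mathcal H_\infty$. Hence so does

$$
s=e^{\lambda}\frac{\rho\,(T-a)}{\rho^2-aT},
$$

and $\|s\|_\infty\le1$, since the fraction is a disc automorphism applied to $T/\rho$. We have $(\Theta_\pm-a)/(1-a\Theta_\pm)=\pm\zeta$ and $T(1)=\Theta_-(e^{-1})$. Together with (19), this gives

$$
s(1)=-1+O(\epsilon),\qquad s(j\omega)=1+O(\epsilon)\quad(\omega\notin\mathcal E).
$$

As in a standard proof of Kolmogorov's weak-type inequality, consider the bounded analytic function

$$
g=\frac{\epsilon(1+s)}{\epsilon(1+s)+1-s}.
$$

Where $g\ne0$ we have $\Re(1/g)\ge1$, so $\Re g\ge|g|^2$ everywhere. Outside $\mathcal E$, the modulus $|g(j\omega)|$ is bounded below by a positive constant. On the other hand, $g(1)=O(\epsilon^2)$. Poisson's formula yields

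$$
O(\epsilon^2)=\Re g(1)=\frac1\pi\int_{\mathbb R}\frac{\Re g(j\omega)}{1+\omega^2}\,d\omega
\ge c_3\int_{\mathbb R\setminus\mathcal E}\frac{d\omega}{1+\omega^2}\ge\frac{c_4}{n+1/\epsilon},
$$

with $c_3,c_4>0$. For small $\epsilon$ this forces $n\ge c_5\epsilon^{-2}$ with $c_5>0$, which proves the lower bound. Finally, $\gamma_*=\lim\gamma_n=1$ by Theorem 9. $\square$

## 6. Concluding Remarks

For DDAE plants of index one, strong $\mathcal H_\infty$ synthesis over LTI controllers separates into two independent problems. The nominal problem is convex by (5), though infinite-dimensional. The static problem has finitely many unknowns, though it need not be convex. Delays or other infinite-dimensional elements in the controller do not lower the infimum, and (2) is the limit of the optimal fixed-order levels.

For commensurate delays and attained optimal levels, the worst-case convergence rate is $n^{-1/2}$ up to a factor $\sqrt{\log n}$. We have not determined whether this factor is necessary, or whether the exponent $1/(r+1)$ is optimal for $r\ge2$. The results do not cover decentralized, time-varying or nonlinear controller classes.

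## Appendix. Some technical lemmas

The first lemma is a uniform version of the high-frequency estimate in Gumussoy and Michiels (2011a).

**Lemma 11.** *If $\Delta_a$ is invertible on a compact set $Z\subset\mathbb C^m$, then*

$$
\Delta(\lambda,\zeta)^{-1}=V\Delta_a(\zeta)^{-1}U^T+O(1/|\lambda|)
$$

*for all sufficiently large $|\lambda|$, uniformly in $\zeta\in Z$.*

**Proof.** Complete $U$ and $V$ to bases. In these bases $\Delta$ takes the form

$$
\begin{bmatrix}\lambda E_{11}+O(1)&O(1)\\O(1)&\Delta_a(\zeta)\end{bmatrix},
$$

with $E_{11}$ invertible. The Schur complement of $\Delta_a$ is $\lambda E_{11}+O(1)$, whose inverse is $O(1/|\lambda|)$. Block inversion gives the assertion. $\square$

**Lemma 12.** *Under the hypotheses of Theorem 9(2), there are an integer $n_0$ and a strongly exponentially stable plant of the form (1), with the same delays, that satisfies Assumption 3 and (10). Its closed loop with any strictly proper controller of order $n$ is the closed loop of the original plant with a controller of order $n+n_0$ and feedthrough $D$.*

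**Proof.** Two operations preserve solvability of (5) in $\mathcal H_\infty$ and leave $C_1RB_1$ unchanged.

(a) Apply a static preliminary feedback, so that $\Delta$ becomes $\Delta-B_2JC_2$. Direct substitution shows that a new solution is

$$
\big(R,\ \ N-RB_2J,\ \ M-JC_2R,\ \ L-J-MB_2J-JC_2N+JC_2RB_2J\big).
$$

(b) Append an integrator with its own input and measured output. Take the direct sum with the scalar solution $(1,-1,-1,-\lambda)/(\lambda+1)$.

Apply (a) with $J=D$. Then $\Delta_a$ is invertible on $\mathbb D^m$. By Lemma 11, $\det\Delta$ has finitely many zeros in $\Re\lambda\ge0$. We now construct a strictly proper finite-dimensional stabilizing controller.

By (5), $[\Delta\ \ B_2]$ has a bounded right inverse on $\mathbb C_+$, and $[\Delta^T\ \ C_2^T]^T$ has a bounded left inverse. By continuity, both have full rank on $\Re\lambda\ge0$. Thus $P=C_2\Delta^{-1}B_2$ is a bicoprime factorization over the ring of analytic germs at each such point. For a bicoprime factorization over a principal ideal domain, $\det\Delta$ agrees up to a unit with the determinant of a coprime denominator of $P$ (Vidyasagar, 1985, Chapter 4). So the order of each of these zeros equals the local McMillan degree of $P$.

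Write $P=P_u+P_s$, where $P_u$ is the sum of the principal parts at these points. Then $P_u$ is real, rational and strictly proper, while $P_s$ is bounded and analytic on $\Re\lambda\ge0$. If $\chi_u$ is the characteristic polynomial of a minimal realization of $P_u$, the quotient $\det\Delta/\chi_u$ has no zeros or poles there.

If $P_u=0$, the plant is already stable. Otherwise, choose a strictly proper observer-based controller $Q$ for $P_u$. Then $\chi_u\chi_Q\det(I-P_uQ)$ is a Hurwitz polynomial, and $Z=Q(I-P_uQ)^{-1}$ is stable and strictly proper. As $\delta\to0+$,

$$
\big\|\big(P_s-P_s/(1+\delta\lambda)\big)Z\big\|_\infty\le\delta\|P_s\|_\infty\|\lambda Z\|_\infty\to0.
$$

The function $P_s/(1+\delta\lambda)$ is continuous on the closed half plane including infinity, so it is a uniform limit of real stable rational functions. Hence some such function $\hat P$ satisfies $\|(P_s-\hat P)Z\|_\infty<1$. For $K=Q(I+\hat PQ)^{-1}$, expression (7) becomes

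$$
\frac{\det\Delta}{\chi_u}\cdot\chi_{\hat P}\cdot\chi_u\chi_Q\det(I-P_uQ)\cdot\det\big(I-(P_s-\hat P)Z\big).
$$

It has no zeros in $\Re\lambda\ge0$, so the closed loop is strongly exponentially stable.

Let $n_0$ be the order of $K$. Append $n_0$ integrators by (b), and implement $K$ as a static preliminary feedback by (a). The resulting plant is strongly exponentially stable, and its value of $\gamma_a(0)$ is the original $\gamma_a(D)$. By (6), the component $L$ of the transformed solution of (5) serves as $Q_0$. A further strictly proper controller adds its own states and leaves the feedthrough equal to $D$. $\square$

**Lemma 13.** *Let $H_1,H_2,H_3\in\mathcal H_\infty$ be real, with $\|H_2\|_\infty,\|H_3\|_\infty\le b$. Let $X$ be a bounded operator on $L_2(\mathbb R)$, not necessarily time-invariant, that maps $L_2[0,\infty)$ into $L_2[0,\infty)$. Suppose that*

$$
\|H_1+H_2XH_3\|\le g,\qquad \|X\|\le\mu,\qquad\mu\ge1.
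$$

*For $0<\epsilon\le1$ put $g'=g+(2b+2)\epsilon$. Then there is a real $Q\in\mathcal H_\infty$ with*

$$
\|H_1+H_2QH_3\|_\infty\le g',\qquad \|Q\|_\infty\le g'\mu^2/\epsilon^2.
$$

*If the $H_i$ are rational, $Q$ can be chosen rational, of McMillan degree at most the sum of their degrees.*

**Proof.** Put $\delta=\epsilon/\mu$ and

$$
\mathbf H_1=\begin{bmatrix}H_1&0\\0&0\end{bmatrix},\qquad
\mathbf H_2=\begin{bmatrix}H_2\\\delta I\end{bmatrix},\qquad
\mathbf H_3=\begin{bmatrix}H_3&\delta I\end{bmatrix}.
$$

Then $\|\mathbf H_1+\mathbf H_2X\mathbf H_3\|\le g+(2b+1)\epsilon<g'$.

On the imaginary axis, $\mathbf H_2^*\mathbf H_2$ and $\mathbf H_3\mathbf H_3^*$ are at least $\delta^2I$, so the corresponding outer factors are invertible in $\mathcal H_\infty$. The four-block distance formula (Feintuch and Francis, 1985; Peller, 2003, Chapter 2) therefore applies. It states that

$$
\inf_{Q\in\mathcal H_\infty}\|\mathbf H_1+\mathbf H_2Q\mathbf H_3\|_\infty=\sup|\langle\mathbf H_1w,v\rangle|.
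$$

The supremum is over unit vectors $w,v\in L_2(\mathbb R)$ such that $\mathbf H_3w$ is supported in $[0,\infty)$ and $\mathbf H_2^*v$ is supported in $(-\infty,0]$.

For these vectors, $\langle X\mathbf H_3w,\mathbf H_2^*v\rangle=0$. The supremum is thus at most $\|\mathbf H_1+\mathbf H_2X\mathbf H_3\|$, and some $Q\in\mathcal H_\infty$ satisfies

$$
\|\mathbf H_1+\mathbf H_2Q\mathbf H_3\|_\infty<g'.\tag{20}
$$

Averaging $Q(\lambda)$ with $\overline{Q(\bar\lambda)}$ makes it real. The diagonal blocks in (20) are $H_1+H_2QH_3$ and $\delta^2Q$, which gives both bounds.

Now let the $H_i$ be rational, and map $\mathbb C_+$ onto the unit disc by a real Möbius transformation. The $\mathbf H_i$ are continuous on the closed disc. Hence (20) persists when $Q$ is replaced by a radial dilation with factor close to $1$, and then by a sufficiently long Taylor polynomial of that dilation. So (20) has a real stable rational solution.

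This solution is a stabilizing controller for the stable generalized plant

$$
\begin{bmatrix}\mathbf H_1&\mathbf H_2\\\mathbf H_3&0\end{bmatrix}.
$$

By Gahinet and Apkarian (1994), a strict $\mathcal H_\infty$ bound achieved by a finite-dimensional stabilizing controller is also achieved by one whose order does not exceed that of the plant. Here that order is at most the sum of the degrees of the $H_i$. The controller is stable because the lower right block of the plant is zero. $\square$
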